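# THE KOLMOGOROV-SMIRNOV RELATION FOR CONCAVE AND CONVEX BOUNDARIES

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** The limiting one-sided and two-sided tail probabilities of Kolmogorov and Smirnov determine each other. If the first is $p$, the second is

$$2(p-p^4+p^9-\cdots). \tag{1.1}$$

Doob[1] traced this relation to the geometry of straight lines. In his treatment $p$ is the probability that a Brownian path reaches a line, and (1.1) is the probability that it reaches the line or its mirror image. The term $p^{m^2}$ is the probability of $m$ alternate meetings with the two. We ask what remains of the relation when the line is bent, as it is when the discrepancy between the empirical and true distribution functions is weighted.

For concave and convex boundaries the identity becomes an inequality. Let a positive continuous curve on $[0,\infty)$ be reached with probability $p<1$. We prove that the probability of reaching the curve or its mirror image is at most (1.1) if the curve is concave, and at least (1.1) if it is convex. In both cases there is equality only for a straight line. If the path starts away from the axis, Jacobi's triple product takes the place of Kolmogorov's series. We also find, for each $p$, the exact set of two-sided probabilities in each of the two classes. As an application, a test with a positive continuous concave weight, scaled to agree with Smirnov's limit law at one point, has limiting tails below those of both Smirnov and Kolmogorov from that point on.

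The closest earlier result known to us places the two-sided probability between $2p-p^2$ and $\operatorname{Min}(1,2p)$, whatever the curve. The lower bound goes back to a conjecture of Wald and Wolfowitz on confidence bands, proved by Vandewiele and Noé.[2] Our results show that (1.1) divides this interval in two. Apart from the end points, the concave curves fill one part and the convex curves fill the other. Doob's calculations for lines have been extended many times.[3] For curves there are exact solutions in special cases and general methods of approximation.[4] We know of no earlier comparison with (1.1).

The proof does not go through alternate meetings. We substitute the one-sided probabilities of the curved problem into the exact solution of the straight one, and apply the maximum principle. The same general plan underlies proofs of other Gaussian inequalities.[5] Here it depends on a convexity property of one-sided probabilities and on a differential inequality for the theta function. Both are obtained in the Appendix by interchanging two paths at their first meeting.

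[1] J. L. Doob, "Heuristic approach to the Kolmogorov-Smirnov theorems," *Annals of Math. Stat.*, Vol. 20 (1949), pp. 393–403.

[2] A. Wald and J. Wolfowitz, *Annals of Math. Stat.*, Vol. 10 (1939), pp. 105–118; G. Vandewiele and M. Noé, *ibid.*, Vol. 38 (1967), pp. 1240–1244.

[3] T. W. Anderson, *Annals of Math. Stat.*, Vol. 31 (1960), pp. 165–197; P. Salminen and M. Yor, *Period. Math. Hungar.*, Vol. 62 (2011), pp. 75–101; B. Ycart and R. Drouilhet, arXiv:1612.05764; C. Leuridan, arXiv:2612.02059. The second and third discuss the connection with theta functions.

[4] H. R. Lerche, *Boundary Crossing of Brownian Motion*, Springer, 1986; N. Kahale, *Ann. Appl. Probab.*, Vol. 18 (2008), pp. 1424–1440; K. Pötzelberger and L. Wang, *J. Appl. Probab.*, Vol. 38 (2001), pp. 152–164.

[5] C. Borell, *C. R. Math. Acad. Sci. Paris*, Vol. 337 (2003), pp. 663–666; E. Mossel and J. Neeman, *J. Eur. Math. Soc.*, Vol. 17 (2015), pp. 433–482.

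**2. The problem.** Let $\zeta(t)$ be the standard Brownian movement process, with $\zeta(0)=0$. A *boundary* is a continuous function $f:[0,\infty)\to(0,\infty)$. Define

$$p(f)=Pr\{\zeta(t)\ge f(t)\text{ for some }t\},\qquad K(f)=Pr\{|\zeta(t)|<f(t)\text{ for all }t\},$$

$$\theta(p)=\sum_{m=-\infty}^{\infty}(-1)^mp^{m^2},\qquad 0\le p<1 .$$

Thus $p(f)>0$, and (1.1) is $1-\theta(p)$. For a line $f(t)=ut+v$ with $u,v>0$, Doob's formulas are

$$p(f)=e^{-2uv},\qquad K(f)=\theta(p(f)). \tag{2.1}$$

They show in particular that $\theta$ is decreasing.

Call a boundary *regular* if $f(t)/(1+t)$ lies between two positive constants. For a regular boundary the bounds

$$M^{\pm}(f)=\underset{0\le t<\infty}{\text{L.U.B.}}\ \frac{\pm\zeta(t)}{f(t)}$$

are positive and attained, with probability 1. Hence for $\lambda>0$

$$p(\lambda f)=Pr\{M^+\ge\lambda\},\qquad K(\lambda f)=Pr\{M^+<\lambda,\ M^-<\lambda\}. \tag{2.2}$$

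The distribution function of $M^+$ lies strictly between 0 and 1 for $\lambda>0$, by comparison with lines. Its logarithm is concave, because Gaussian measures are logarithmically concave.[6] It is therefore continuous and strictly increasing on $(0,\infty)$.

These probabilities arise in statistics as follows. Let $\nu_n(t)$ count the values $\le t$ in a sample of $n$ from the uniform distribution on $(0,1)$. The case of any continuous distribution reduces to this one. Given a positive continuous weight $w$ on $[0,1]$, set[7]

$$D_n^+(w)=\underset{0\le t\le1}{\text{L.U.B.}}\ \frac{\nu_n(t)/n-t}{w(t)},\qquad D_n(w)=\underset{0\le t\le1}{\text{L.U.B.}}\ \frac{|\nu_n(t)/n-t|}{w(t)} .$$

By Donsker's theorem,[8] the process $n^{1/2}(\nu_n(t)/n-t)$ converges in distribution, for the uniform metric, to the Brownian bridge $y(t)$. Doob's transformation $\zeta(t)=(1+t)\,y(t/(1+t))$ then gives

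$$\lim_{n\to\infty}Pr\{n^{1/2}D_n^+(w)\ge\lambda\}=p(\lambda f),\qquad \lim_{n\to\infty}Pr\{n^{1/2}D_n(w)\ge\lambda\}=1-K(\lambda f), \tag{2.3}$$

where $f(t)=(1+t)\,w(t/(1+t))$. This boundary is regular. The passage from $w$ to $f$ preserves order and carries lines into lines, so it preserves concavity and convexity.

The problem is to compare $K(f)$ with $\theta(p(f))$ for such curves, although as a rule neither $K(f)$ nor $p(f)$ is known explicitly.

[6] C. Borell, *Ark. Mat.*, Vol. 12 (1974), pp. 239–252. We use the inequality $\mu((1-s)A+sA')\ge\mu(A)^{1-s}\mu(A')^s$, $0<s<1$, for sets of paths of the form $\{\zeta\le\lambda f\}$.

[7] Cf. T. W. Anderson and D. A. Darling, *Annals of Math. Stat.*, Vol. 23 (1952), pp. 193–212.

[8] M. D. Donsker, *Annals of Math. Stat.*, Vol. 23 (1952), pp. 277–281.

**3. Derivation of the comparison theorems.** The main result is the following.

THEOREM 1. *Let $f$ be a boundary with $p(f)<1$. Then*

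$$K(f)\ge\theta(p(f))\quad\textit{if $f$ is concave},\qquad K(f)\le\theta(p(f))\quad\textit{if $f$ is convex}.$$

*In either case there is equality if and only if $f$ is a straight line.*

To prove it we let the starting point vary. For $x<f(t)$, let $F(t,x)$ be the probability that a Brownian path started from $x$ at time $t$ ever reaches $f$. In the band

$$\Omega=\{(t,x):t\ge0,\ |x|<f(t)\},$$

let $G(t,x)=F(t,-x)$ be the probability that it ever reaches $-f$, and let $S(t,x)$ be the probability that it reaches neither curve.

THEOREM 2. *Let $f$ be a boundary with $p(f)<1$. If $f$ is concave, then throughout $\Omega$*

$$S\ \ge\ \sum_{m=-\infty}^\infty(-1)^mF^{m(m+1)/2}G^{m(m-1)/2}=\prod_{j=1}^\infty(1-F^jG^{j-1})(1-F^{j-1}G^j)(1-F^jG^j). \tag{3.1}$$

*If $f$ is convex, the inequality is reversed. In either case there is equality at a point $(0,x)$ of $\Omega$ if and only if $f$ is a straight line.*

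The equality of the sum and the product is Jacobi's identity.[9] Theorem 1 is the case $t=x=0$, in which $F=G=p(f)$.

Write $H=\partial_t+\frac12\partial_x^2$. By the Markov property, $F$, $G$ and $S$ have the mean value property for Brownian paths stopped on leaving a small rectangle. They are therefore smooth solutions of

$$HF=HG=HS=0$$

in their domains. Smoothness extends to $t=0$, since $f$ can be continued by the constant $f(0)$ to negative times. The following properties of $F$ are proved in section 5, under the hypothesis $p(f)<1$.

(a) $0<F<1$, $F$ is strictly increasing in $x$, and $F(t,0)\to0$ as $t\to\infty$.

(b) If $f$ is concave or convex, $F(t,x)\to1$ as $f(t)-x\to0$, uniformly for $t$ in compact subsets of $(0,\infty)$.

(c) If $f$ is concave, $\log F$ is convex in $x$. If $f$ is convex, $\log F$ is concave in $x$.

For $a+b>0$ define

$$B(a,b)=\sum_{m=-\infty}^\infty(-1)^me^{-\frac12m(m+1)a-\frac12m(m-1)b},\qquad P=B_{aa}+B_a,\qquad Q=B_{bb}+B_b, \tag{3.2}$$

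where subscripts denote derivatives. The following properties of $B$ are proved in section 6.

(d) For $a,b>0$, $B(a,b)=Pr\{-b-t/2<\zeta(t)<a+t/2\text{ for all }t\}$.

(e) $P+Q=2B_{ab}$.

(f) If $0<a<b$, then $B_a\ge B_b>0$ and $P/B_a>Q/B_b>0$.

We also use the strong maximum principle,[10] in the following form. Let $\kappa$ be continuous and $U$ smooth in $\Omega$, with $HU-\kappa U_x\ge0$. Suppose that $(t_0,x_0)\in\Omega$ and that $U\le U(t_0,x_0)$ in the part of $\Omega$ where $t\ge t_0$. Then $U$ is constant in that part.

*Proof of Theorem 2.* In $\Omega$ put

$$a=-\log F,\qquad b=-\log G,\qquad \alpha=-a_x,\qquad \beta=b_x,\qquad W=B(a,b).$$

Then $W$ is the right side of (3.1). Both $S$ and $W$ are even in $x$, and $\beta(t,x)=\alpha(t,-x)$. A smooth, strictly increasing function which is convex or concave on an open interval has a positive derivative. Hence $\alpha,\beta>0$, by (a) and (c). Also $a<b$ when $x>0$.

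We first bound $S-W$. By (2.1), the two lines in (d) are reached with probabilities $e^{-a}=F$ and $e^{-b}=G$. Thus each of $S$ and $W$ is the probability of avoiding two events whose probabilities are $F$ and $G$. Both lie between $\operatorname{Max}(0,1-F-G)$ and $\operatorname{Min}(1-F,1-G)$, so that

$$|S-W|\le\operatorname{Min}(F,\,G,\,1-F,\,1-G). \tag{3.3}$$

Since $\operatorname{Min}(F,G)\le F(t,0)$, the right side tends to 0 as $t\to\infty$, uniformly in $x$. By (b) it also tends to 0 at the edges $x=\pm f(t)$, locally uniformly for $t>0$.

Next we compute $HW$. The equations $HF=HG=0$ give $Ha=\frac12\alpha^2$ and $Hb=\frac12\beta^2$. By the chain rule and (e),

$$HW=\tfrac12\left(\alpha^2P-2\alpha\beta B_{ab}+\beta^2Q\right)=\tfrac12(\alpha-\beta)(\alpha P-\beta Q). \tag{3.4}$$

Suppose that $f$ is concave, and let $x>0$. Then $\alpha\ge\beta$ by (c), and $P>Q>0$ by (f). Hence $HW\ge0$, with strict inequality if $\alpha\ne\beta$. In this case set $U=W-S$ and $\kappa=0$.

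Suppose that $f$ is convex, and let $x>0$. Now $\alpha\le\beta$, and the inequality $P>Q$ no longer determines the sign of (3.4). We use instead the full strength of (f), which gives

$$\alpha P-\beta Q>\frac{Q}{B_b}(\alpha B_a-\beta B_b)=-\frac{Q}{B_b}W_x .$$

Put $\kappa=\frac12(\beta-\alpha)Q/B_b\ge0$. Then $HW\le\kappa W_x$, with strict inequality if $\alpha\ne\beta$. Moreover $S_x\le0$ for $x\ge0$, by (5.1) below. In this case set $U=S-W$, so that

$$HU=-HW\ge-\kappa W_x\ge\kappa(S_x-W_x)=\kappa U_x .$$

Extend $\kappa$ to $\Omega$ as an odd function of $x$. It is continuous, because $\alpha=\beta$ when $x=0$.

In both cases $U$ is even in $x$, and therefore

$$HU-\kappa U_x\ge0\ \text{ in }\Omega,\quad\text{with strict inequality wherever }\alpha\ne\beta. \tag{3.5}$$

Let $\epsilon>0$. If $U$ had a positive value in the part of $\Omega$ where $t\ge\epsilon$, then by (3.3) it would attain a positive maximum over that part. By the maximum principle it would equal a positive constant for all large $t$, contrary to (3.3). Thus $U\le0$ for $t>0$, and by continuity for $t=0$. This proves both inequalities.

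A line is both concave and convex, so it gives equality. Conversely, suppose that $U(0,x)=0$ at one point. By the maximum principle $U$ vanishes identically. Then (3.5) shows that $\alpha(t,x)=\alpha(t,-x)$ throughout $\Omega$. Since $\alpha$ is monotone in $x$, it does not depend on $x$ there. Thus

$$\log F=\alpha(t)x-d(t)\quad\text{in }\Omega,$$

with smooth functions $\alpha>0$ and $d$. The equation $HF=0$ becomes $\alpha'x-d'+\frac12\alpha^2=0$, so $\alpha$ is constant and $d$ is linear. Finally (b) gives $f(t)=d(t)/\alpha$. This completes the proof.

The inequalities of Theorem 1 extend to two limiting cases, for which we make no assertion about equality.

First, a concave boundary may vanish at $t=0$, provided that reaching is replaced by strict crossing. Apply the theorem to $f+\epsilon$ and let $\epsilon\downarrow0$.

Second, a convex boundary may be imposed only on a compact interval $I$. Apply the theorem to $f(t)+r\operatorname{dist}(t,I)$ and let $r\uparrow\infty$. Since $\zeta$ is continuous and $\zeta(t)/t\to0$, the events of reaching these curves decrease, with probability 1, to the event of reaching $f$ during $I$. The same holds for their mirror images.

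[9] G. H. Hardy and E. M. Wright, *An Introduction to the Theory of Numbers*, Chapter XIX. The identity for the cube of Euler's product, used in (6.2), is in the same chapter.

[10] L. Nirenberg, *Comm. Pure Appl. Math.*, Vol. 6 (1953), pp. 167–177; A. Friedman, *Partial Differential Equations of Parabolic Type*, 1964, Chapter 2. Time runs in the opposite direction there.

**4. Sharpness, and change of level.** Theorem 1 is the only new restriction that concavity or convexity places on the pair $(p,K)$.

THEOREM 3. *Fix $0<p<1$. As $f$ ranges over the concave boundaries with $p(f)=p$, the values of $K(f)$ form exactly the interval*

$$\theta(p)\le K<(1-p)^2 .$$

*As $f$ ranges over the convex boundaries with $p(f)=p$, they form exactly the interval*

$$\operatorname{Max}(0,1-2p)<K\le\theta(p).$$

For example, when $p=\frac12$ the earlier bounds are $0\le K\le\frac14$, and the two classes meet at $\theta(\frac12)=0.1211\cdots$.

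*Proof.* We begin with the strict inequalities. Let $f$ be concave or convex, and put $U=S-(1-F)(1-G)$. Then $|U|$ is bounded by the right side of (3.3), for the same reason as before, and $HU=-F_xG_x>0$. The argument following (3.5) gives $U\le0$. If $U(0,0)$ were 0, then $U$ would vanish identically, contradicting $HU>0$. Hence $K<(1-p)^2$.

The difference $K-(1-2p)$ is the probability of reaching both curves, which is positive. To see that $K>0$, choose $T$ with $F(T,0)<\frac12$. Then $S(T,x)\ge1-F-G>0$ for $x$ near 0. With positive probability the path is at such a point at time $T$ without having left $\Omega$.

It remains to show that all the stated values occur. For a regular boundary $f$, let $\lambda(f)$ be the unique solution of $p(\lambda f)=p$, and put $k(f)=K(\lambda(f)f)$. Suppose that along a sequence of regular boundaries $(M^+,M^-)$ converges in distribution. Suppose also that the limiting marginal distribution function is continuous, and strictly increasing from 0 to 1 on $(0,\infty)$. Then (2.2) shows that $\lambda(f)$ and $k(f)$ converge to the corresponding quantities for the limit.

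In particular $k$ is continuous along the segment

$$(1-s)(1+t)+sf(t),\qquad 0\le s\le1,$$

on which $M^\pm$ vary continuously for almost every path. This segment stays in the class of $f$, and $k=\theta(p)$ at $s=0$. It is therefore enough to approach the two excluded end points by regular boundaries.

In the concave class take

$$f(t)=\operatorname*{Min}_{1\le j\le N}\,(r^{-j}t+r^j),\qquad r>1.$$

Then $M^\pm=\operatorname{Max}_jM_j^\pm$, where $M_j^\pm$ are formed from the line $1+t$ and the Brownian movement $r^{-j}\zeta(r^{2j}t)$. Up to errors which tend to 0 in probability as $r\to\infty$, the pair $(M_j^+,M_j^-)$ is determined by the increments of $\zeta$ on $[r^{2j-1},r^{2j+1}]$. These intervals do not overlap, so the $N$ pairs become independent in the limit. By (2.1),

$$k(f)\to\theta(q)^N,\qquad\text{where }(1-q)^N=1-p .$$

Since $\theta(q)=1-2q+O(q^4)$, this limit tends to $(1-p)^2$ as $N\to\infty$.

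In the convex class take $f(t)=1+t+r|t-1|$. As $r\uparrow\infty$, $M^+$ decreases to $\frac12\operatorname{Max}(\zeta(1),0)$, and $\lambda(f)$ decreases to some $\lambda_*\ge0$. Also

$$k(f)\le Pr\{|\zeta(1)|<2\lambda(f)\}.$$

If $\lambda_*=0$, the right side tends to 0. If $\lambda_*>0$, then $p=Pr\{\zeta(1)\ge2\lambda_*\}$ and the right side tends to $1-2p$. Together with the lower bound already proved, this gives $k(f)\to\operatorname{Max}(0,1-2p)$, and the proof is complete.

Property (c) also allows us to pass from one level of significance to another.[11]

THEOREM 4. *Let $f$ be a concave boundary with $p=p(f)<1$, and let $c\ge1$. Then*

$$p(cf)\le p^{c^2},\qquad K(cf)\ge\theta(p^{c^2}). \tag{4.1}$$

*For a convex boundary with $p<1$, both inequalities are reversed.*

*Proof.* Put $F=1$ for $x\ge f(t)$, and let $Z(t,x)=F(t,x/c)^{c^2}$. With $a=-\log F$, the equation $Ha=\frac12a_x^2$ gives

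$$HZ=\tfrac12(c^2-1)\,a_{xx}(t,x/c)\,Z,\qquad x<cf(t).$$

Stop $Z(t,\zeta(t))$ when the path first meets $cf$, at which time its value is 1. By (b), (c) and Itô's formula, the stopped process is a bounded continuous supermartingale if $f$ is concave, and a submartingale if $f$ is convex. The paths not yet stopped at time $t$ contribute to its expectation at most

$$E\{F(t,\zeta(t)/c)\}\le F(t,0)+E\{F(t,\zeta(t))\}.$$

This tends to 0, by (5.3) below. The expectation therefore tends to $p(cf)$, while its initial value is $p^{c^2}$. This proves the first inequality in each case. The second follows from Theorem 1, since $\theta$ is decreasing.

To state this in terms of (2.3), let $w$ be a positive continuous concave weight on $[0,1]$. Fix $\lambda_0>0$, and multiply $w$ by the constant which makes

$$\lim_{n\to\infty}Pr\{n^{1/2}D_n^+(w)\ge\lambda_0\}=e^{-2\lambda_0^2}.$$

Then for every $\lambda\ge\lambda_0$,

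$$\lim_{n\to\infty}Pr\{n^{1/2}D_n^+(w)\ge\lambda\}\le e^{-2\lambda^2},\qquad \lim_{n\to\infty}Pr\{n^{1/2}D_n(w)\ge\lambda\}\le2\sum_{m=1}^\infty(-1)^{m+1}e^{-2m^2\lambda^2}.$$

For a convex weight both inequalities are reversed.

[11] Theorem 4 resembles in form the dilation inequality of R. Latała and K. Oleszkiewicz, *Ann. Probab.*, Vol. 27 (1999), pp. 1922–1938, in which symmetric convex sets are compared with slabs.

## APPENDIX

**5. Brownian paths below a curve.** We need two comparisons between paths with different starting points. Both hold for any boundary $f$.

The first is the familiar fact[12] that

$$S_x(t,x)\le0,\qquad 0\le x<f(t). \tag{5.1}$$

To see this, start two independent reflecting Brownian paths at time $t$ from $x_1>x_2\ge0$, and let them coincide after their first meeting. The second never lies above the first, so it avoids $f$ whenever the first does.

The second comparison uses the interchange argument of Karlin and McGregor.[13] Consider either the region below $f$ or the band $\Omega$. For a path started at a point $(t,x)$ of the region, let $\sigma$ be its time of first exit if that exit is through $f$. Otherwise let $\sigma=\infty$.

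LEMMA. *Let $v$ and $\psi$ be bounded measurable functions on $[t,\infty)$, with $v$ positive and $\psi$ non-increasing. Then*

$$R(x)=\frac{E_{t,x}\{\psi(\sigma)v(\sigma);\ \sigma<\infty\}}{E_{t,x}\{v(\sigma);\ \sigma<\infty\}}$$

*is non-decreasing in $x$. It is strictly increasing if $\psi$ is strictly decreasing.*

*Proof.* Start independent paths from $x_1>x_2$, with corresponding times $\sigma_1,\sigma_2$. The difference $R(x_1)-R(x_2)$ has the sign of

$$E\{[\psi(\sigma_1)-\psi(\sigma_2)]\,v(\sigma_1)v(\sigma_2);\ \sigma_1<\infty,\ \sigma_2<\infty\}. \tag{5.2}$$

On the event that the paths meet before either has left the region, interchange their continuations after the first meeting. By the strong Markov property this preserves their joint distribution. It also exchanges $\sigma_1$ and $\sigma_2$, so the event contributes 0 to (5.2).

Outside this event, if both times are finite, then $\sigma_1\le\sigma_2$. Indeed the lower path cannot reach $f$ first without meeting the upper one. Thus (5.2) is non-negative. With positive probability there is no such meeting and $\sigma_1<\sigma_2<\infty$, which gives the strict assertion.

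We now prove (a), (b) and (c), assuming $p(f)<1$. Put $F=1$ for $x\ge f(t)$. Translation of paths shows that $F$ is non-decreasing in $x$.

Let $A_t$ be the event that $\zeta(s)\ge f(s)$ for some $s\ge t$. The intersection of these events is a tail event of probability at most $p(f)<1$, and hence of probability 0. Consequently

$$\tfrac12F(t,0)\le E\{F(t,\zeta(t))\}=Pr\{A_t\}\to0,\qquad t\to\infty. \tag{5.3}$$

Clearly $F>0$. Given $x<f(t)$, choose $T>t$ with $F(T,0)<1$. With positive probability a path from $(t,x)$ stays below $f$ until time $T$ and is then negative. Hence $F(t,x)<1$.

Now fix $c>0$, and take the region below $f$. A path lowered by $c$ cannot reach $f$ before the original path does, and at that moment it is $c$ units below the curve. Therefore

$$F(t,x-c)=E_{t,x}\{\psi(\sigma);\ \sigma<\infty\}, \tag{5.4}$$

where

$$\psi(s)=F(s,f(s)-c)=Pr\{\zeta(r)\ge c+f(s+r)-f(s)\text{ for some }r\ge0\}.$$

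For a line $\psi$ is constant, and (5.4) is the functional equation from which Doob obtained the first formula of (2.1). In general $\psi<1$, so (5.4) shows that $F$ is strictly increasing in $x$. This completes the proof of (a).

A concave or convex boundary is Lipschitz on compact subsets of $(0,\infty)$. For $t$ in such a subset there is thus a constant $L$ with

$$1-F(t,x)\le Pr\{\zeta(r)<f(t)-x+Lr\text{ for }0\le r\le1\}.$$

The right side tends to 0 with $f(t)-x$, which proves (b).

If $f$ is convex, the increments $f(s+r)-f(s)$ are non-decreasing in $s$, so $\psi$ is non-increasing. By (5.4) and the Lemma with $v=1$, the ratio $F(t,x-c)/F(t,x)$ is non-decreasing in $x$. Since $c>0$ is arbitrary, $\log F$ is concave in $x$. If $f$ is concave, $\psi$ is non-decreasing, and the Lemma applied to $-\psi$ shows that $\log F$ is convex. This proves (c).

[12] It is also a consequence of T. W. Anderson's inequality, *Proc. Amer. Math. Soc.*, Vol. 6 (1955), pp. 170–176.

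[13] S. Karlin and J. McGregor, *Pacific J. Math.*, Vol. 9 (1959), pp. 1141–1164.

**6. The function B(a, b).** Property (d) is the case of equal slopes in Doob's formula for a wedge. We include a proof because the same argument represents the derivatives needed for (f).

The series (3.2) may be differentiated term by term. For each $\delta>0$, the series and each of its derivatives converge uniformly and are bounded on the set $a\ge0$, $b\ge0$, $a+b\ge\delta$. When $a$ and $b$ both become infinite, $B$ tends to 1 and its derivatives tend to 0.

The substitution $m\to-m$ shows that $B(a,b)=B(b,a)$. When $a=0$ the terms with indices $m$ and $1-m$ cancel, so

$$B(0,b)=B(a,0)=0. \tag{6.1}$$

Differentiate with respect to $a$, and pair the terms with indices $j+1$ and $-j$. By Jacobi's identity for the cube of Euler's product,

$$B_a(0,b)=\sum_{j=0}^\infty(-1)^j(2j+1)e^{-\frac12j(j+1)b}=\prod_{j=1}^\infty(1-e^{-jb})^3. \tag{6.2}$$

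Denote this function by $J(b)$.

The numbers $\frac12m(m+1)$ and $\frac12m(m-1)$ have difference $m$ and sum $m^2$. Each term of (3.2) therefore satisfies

$$(\partial_a-\partial_b)^2V+V_a+V_b=0. \tag{6.3}$$

For $V=B$ this equation is (e). By (6.1), $Q=0$ on $a=0$, and $B_a=P=0$ on $b=0$. Together with (e) and (6.2), this gives

$$P(0,b)=2J'(b). \tag{6.4}$$

Let $a,b>0$, and let $V$ be any of $B$, $B_a$, $P$. Each satisfies (6.3). By Itô's formula the process

$$V\big(a+\tfrac12t-\zeta(t),\ b+\tfrac12t+\zeta(t)\big),$$

stopped when one of its arguments vanishes, is a bounded martingale. If neither argument ever vanishes, both become infinite. Taking $V=B$ gives (d).

Let $\sigma$ be the stopping time if it is the first argument that vanishes, and let $\sigma=\infty$ otherwise. At time $\sigma$ the second argument is $a+b+\sigma$. Taking $V=B_a$ and $V=P$, we obtain from (6.2) and (6.4)

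$$B_a=E\{J(a+b+\sigma);\ \sigma<\infty\},\qquad P=E\{2J'(a+b+\sigma);\ \sigma<\infty\}. \tag{6.5}$$

The function $J$ is positive, and

$$\frac{2J'(b)}{J(b)}=6\sum_{j=1}^\infty\frac{j}{e^{jb}-1}$$

is positive and strictly decreasing. In particular $B_a$ and $P$ are positive. By symmetry so are $B_b$ and $Q$.

After a vertical translation, the wedge in (d) is the band for the boundary $\frac12(a+b+t)$, and the path starts from $x=\frac12(b-a)$. Apply the Lemma to this band, with

$$v(t)=J(a+b+t),\qquad \psi(t)=\frac{2J'(a+b+t)}{J(a+b+t)}.$$

By (6.5), $P/B_a=R(x)$. Interchanging $a$ and $b$ gives $Q/B_b=R(-x)$. If $a<b$, then $x>0$, and hence $P/B_a>Q/B_b$. Finally, by (d), $B_b-B_a$ is the derivative $S_x(0,x)$ for this band. It is non-positive by (5.1). This proves (f).

**7. Alternate meetings with a curve.** We return to the quantities on which Doob based his proof. Let $\pi_m(f)$ be the probability that the path meets $f,-f,f,\cdots$ at $m$ successive times. For a line he showed that

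$$\pi_m(f)=p(mf)=p(f)^{m^2}. \tag{7.1}$$

Theorem 4 describes what happens to the second equality for concave and convex curves. The first also becomes an inequality.

THEOREM 5. *For every $m\ge1$, $\pi_m(f)\ge p(mf)$ if $f$ is a concave boundary, and $\pi_m(f)\le p(mf)$ if $f$ is a convex boundary.*

*Proof.* We follow Doob in merging the last two meetings into one. Let $f$ be concave and $k\ge1$, and suppose that the path is on $f$ at time $s$. Put $h=f(s)$ and $g(t)=f(s+t)-f(s)$.

By symmetry, the probability of going on to $-kf$ is the probability that $\zeta$ reaches $(k+1)h+kg(t)$. Let $\rho=(k+1)/k$. By Brownian scaling, this is also the probability that $\zeta$ reaches

$$kh+\frac{k}{\rho}\,g(\rho^2t). \tag{7.2}$$

Since $g$ is concave and $g(0)=0$, we have $g(\rho^2t)\le\rho^2g(t)$. The curve (7.2) thus lies on or below

$$kh+(k+1)g(t)=(k+1)f(s+t)-f(s).$$

From a point of $f$, therefore, the path is at least as likely to reach $-kf$ as to reach $(k+1)f$.

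A path going from the origin, or from $-f$, to $(k+1)f$ must first meet $f$. By the strong Markov property, replacing the last two curves $f,-kf$ of an alternating sequence by the single curve $(k+1)f$ cannot increase the probability of the sequence. The same holds with signs reversed. After $m-1$ replacements only $mf$ remains, which proves the assertion. For convex $f$ each inequality is reversed.

For a concave boundary with $p(f)<1$, the two equalities of (7.1) thus become $\pi_m(f)\ge p(mf)$ and $p(mf)\le p(f)^{m^2}$. These point in opposite directions, so they give no comparison between $\pi_m(f)$ and the corresponding term of Kolmogorov's series. Theorem 1 shows that the series as a whole nevertheless bounds the two-sided probability.
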